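# How Much Imbalance Can a Bias Attractor Absorb? The Exact Worst-Case Loss for Fixed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias adaptive classifier of Wang et al. (2023) trains a linear classifier through a removable residual network, the bias attractor, which is meant to absorb the effect of class imbalance. We determine how well this can be done by any attractor that reads the softmax output with its gradient stopped. We work at the population level, with fixed features, $K$ classes and feature dimension at least $K$.

Let $\gamma$ be the imbalance ratio and $\Phi$ be Fano's function. Among tasks on which some linear classifier has balanced cross-entropy at most $\Phi(h)$, the worst-case loss of the best stationary classifier under the best attractor is exactly $\Phi(\gamma h)$. This holds for every $K$ and every class prior. The lower bound allows attractors of unlimited size, tailored to the task, and unlimited unlabeled data with hard pseudo-labels. The upper bound is achieved by an explicit sharpening rule with one confidence threshold. For two classes and labeled data only, we also show that an optimal balanced loss of at most $\varepsilon$ gives a worst-case balanced error of order $\min\{1,\gamma\varepsilon/\log(1+\gamma)\}$.

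## 1 Introduction

A common response to class imbalance is to modify the logits during training and remove the modification at test time. Logit adjustment (Menon et al., 2021) adds a constant vector. The L2AC method of Wang et al. (2023) adds the output of a small network, the bias attractor, which is tuned by bi-level optimization against a class-balanced loss. Its motivation is universal approximation: a flexible attractor should take up the training bias and leave an unbiased linear classifier behind.

The analysis of L2AC gives a formula for the hypergradient and an $\tilde O(1/\sqrt T)$ bound on its smallest expected squared norm over $T$ steps. It does not compare the resulting classifier with the best balanced one. One may hope that a larger attractor, or a better upper-level optimizer, would close whatever gap remains.

We show that this is impossible in the worst case, and we compute the gap for fixed features and population gradients. The answer is expressed through Fano's function

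$$
\Phi(h)=\inf_{s\ge0}\big\{\log(1+(K-1)e^{-s})+hs\big\}.\tag{1}
$$

It equals $-h\log h-(1-h)\log(1-h)+h\log(K-1)$ for $h\le1-1/K$, and $\log K$ for larger $h$. Imbalance multiplies its argument by $\gamma$. For example, take ten classes and $\gamma=100$. There are tasks on which a linear classifier has balanced loss below $0.072$, while no attractor has a stationary classifier with loss below $2.30$. Uniform guessing has loss $2.303$.

This paper makes three contributions, all in the model of Section 3.1.

1. We prove the lower bound $\Phi(\gamma h)$ in feature dimension at least $K$. One task defeats all attractors, all unlabeled class proportions and all confidence weights with a given bound. On this task SGD cannot stay below the bound, however the attractor is updated.
2. We give an explicit attractor that achieves $\Phi(\gamma h)$ by convex minimization, so the bound is exact.
3. For training on labeled data, we bound the balanced error for every $K$. For $K=2$ we show that this bound is tight up to constants.

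## 2 Related Work

**Learned bias adaptors.** Wang et al. (2024) carry the attractor design to continual learning and analyze it through gradient alignment and a linear model. Zhou et al. (2026) sharpen convergence rates for single-loop bi-level methods. Das et al. (2026) give a data-mixing example in which one-step look-ahead fails and a longer horizon succeeds. Our obstruction lies in the set of lower-level solutions, so a longer horizon does not remove it.

**Logit adjustment under misspecification.** It is classical that correcting the intercept and weighting the classes give different fits when a logistic model is wrong (Scott & Wild, 1986; Fithian & Hastie, 2014). Owen (2007) and Glasserman & Li (2021) identify the limits of binary linear classifiers under infinite imbalance. Z. Wang et al. (2026) show that fixed post-hoc offsets can fail to recover the Bayes ranking.

The closest work is that of Cortes et al. (2025). They give an example in which the logit-adjusted loss is inconsistent for norm-constrained linear classifiers. They also prove consistency bounds involving the smallest class probability and minimizability gaps. These negative results concern constant offsets or prescribed losses. Ours covers all nonlinear, task-dependent adjustments of the softmax output, needs no norm constraint, and has an exactly matching upper bound.

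**Convex surrogates.** Our upper bounds use matching losses (Auer et al., 1995; Kivinen & Warmuth, 2001), one of them built from the hinge loss of Crammer & Singer (2001). Using a few distant points to mislead a convex method is a familiar device (Long & Servedio, 2010; Ben-David et al., 2012). A non-monotone attractor could single such points out, so our construction must also hide them.

## 3 Methodology

### 3.1 Problem setup and baselines

The feature extractor is fixed, and class $k$ has feature distribution $P_k$ with bounded support in $\mathbb R^d$. A linear classifier $\phi=(W,b)$ has logits $u=Wz+b$, output $p=\operatorname{softmax}(u)$ and prediction $\hat y=\arg\max_k u_k$, with a fixed rule for ties. Put

$$
\ell_k(u)=-\log p_k,\qquad m_k(u)=\max_j u_j-u_k,
$$

so that $m_k\le\ell_k\le m_k+\log K$. The balanced loss, which is the upper-level objective of L2AC, and the balanced error are

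$$
L(\phi)=\frac1K\sum_k\mathbb E_{P_k}\ell_k(u),\qquad \operatorname{err}(\phi)=\frac1K\sum_kP_k(\hat y\ne k).
$$

A *task* is a tuple $(P_1,\dots,P_K)$ for which $L$ attains its minimum $L^*$. Labeled data have class proportions $0<\pi_1\le\dots\le\pi_K$, and $\gamma=\pi_K/\pi_1$. Unlabeled data have the same $P_k$ and arbitrary proportions $\nu$.

An *attractor* is any Borel map $\Delta$ from the open simplex to $\mathbb R^K$. The adapted output is $q=\operatorname{softmax}(u+\Delta(p))$. An unlabeled point receives the pseudo-label $\hat y$ with a Borel weight $\lambda(p)\in[0,\lambda_u]$, which includes confidence thresholding. As in Wang et al. (2023, Appendix D.1), no gradient passes through the input of $\Delta$. The lower-level gradient is therefore

$$
g(\phi)=\sum_k\mathbb E_{P_k}\Big[\big(\pi_k(q-e_k)+\nu_k\lambda(p)(q-e_{\hat y})\big)(z,1)^\top\Big].\tag{2}
$$

We call $\phi$ *stationary* if $g(\phi)=0$, and *attainable* if it is stationary for some choice of $(\Delta,\lambda,\nu)$. Let $L^{\rm att}$ be the infimum of $L$ over attainable classifiers.

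There are two baselines. Weighting class $k$ by $1/\pi_k$ gives $L^*$, but it uses the label, which an attractor does not see. Ordinary training, with $\Delta=0$ and $\lambda=0$, gives loss at most $\gamma L^*$, because its objective lies between $K\pi_1L$ and $K\pi_KL$.

### 3.2 A thresholded sharpening attractor

Let $t_j=\pi_1/\pi_j$ and $\Lambda(u)=\log\big(\frac1K\sum_je^{u_j}\big)$. For a threshold $\tau>0$, define

$$
\psi(u)=\Lambda(u)+\max_j\,(1-t_j)\log\frac{p_j}{\tau}=\max_j\big\{t_j\Lambda(u)+(1-t_j)(u_j-\log(K\tau))\big\}.\tag{3}
$$

This function is convex. If $j$ is a maximizing index, then $q=t_jp+(1-t_j)e_j$ is a subgradient. Thus the rule keeps $q=p$ when no confidence exceeds $\tau$. Otherwise it moves $p$ toward a confident class, more strongly when that class is frequent. Training with this $q$ and $\lambda=0$ is subgradient descent on the convex objective

$$
J(\phi)=\sum_k\pi_k\,\mathbb E_{P_k}[\psi(u)-u_k].\tag{4}
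$$

For $\gamma>1$ and $0<\gamma h<1-1/K$, we choose the threshold by

$$
s(h)=\log\frac{(K-1)(1-h)}h,\qquad T=\frac{s(\gamma h)}{s(h)},\qquad
\log(K\tau)=\frac{\gamma T\log(K(1-h))-\log(K(1-\gamma h))}{\gamma-1}.\tag{5}
$$

### 3.3 Theoretical analysis

Fix $K\ge2$, a prior $\pi$, a bound $\lambda_u<\infty$ and $h\in(0,1-1/K]$.

**Theorem 3.1 (lower bound).** *Let $d\ge K$ and $0<L_0<\Phi(\gamma h)$. There is a task with $L^*\le\Phi(h)$ on which the following hold.*

*(a) Every attainable classifier has $L(\phi)>L_0$.*

*(b) Run SGD on (2) with fresh mini-batches and bounded deterministic step sizes $\alpha_n>0$ such that $\sum_n\alpha_n=\infty$. Let $(\Delta,\lambda,\nu)$ at each step depend arbitrarily on the past. Then, almost surely, $L(\phi^n)>L_0$ for infinitely many $n$.*

**Theorem 3.2 (upper bound).** *Consider a task in any dimension with $L^*\le\Phi(h)$, and take $\lambda=0$. For every $\delta>0$, some ReLU attractor with one hidden layer has a stationary classifier with $L(\phi)\le\Phi(\gamma h)+\delta$. If $\gamma>1$ and $\gamma h<1-1/K$, then every minimizer of (4) with the threshold (5) has $L(\phi)\le\Phi(\gamma h)$.*

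**Corollary 3.3.** *For $d\ge K$,*

$$
\sup_{\text{tasks}:\ L^*\le\Phi(h)}L^{\rm att}=\Phi(\gamma h).
$$

Since $\Phi(h)\sim h\log(1/h)$ as $h\to0$, the supremum of $L^{\rm att}/L^*$ is exactly $\gamma$. This is the ratio already guaranteed with no attractor at all.

The next result shows that accuracy is affected too.

**Theorem 3.4 (balanced error).** *Use labeled data only, that is, $\lambda_u=0$. Put $\kappa=\gamma/\log(1+\gamma)$ and let $\delta,\varepsilon>0$.*

*(a) For all $K$ and $d$, every task has an attainable classifier with $\operatorname{err}\le3\kappa L^*+\delta$.*

*(b) For $K=d=2$, there is a task with $L^*\le\varepsilon$ on which every attainable classifier has $\operatorname{err}\ge\min\{1/5,\kappa\varepsilon/25\}$.*

*(c) For $K=d=2$ and $\gamma\ge4$, there is a task with $L^*\le\Phi(\gamma^{-1/2})+\delta$ on which some linear classifier has $\operatorname{err}\le\delta$, while every attainable one has $\operatorname{err}\ge\frac12-\gamma^{-1/2}-\delta$.*

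The three theorems are proved in Appendices A, B and C.

## 4 Discussion

**How large is the gap?** The table evaluates the formulas for $K=10$ and $\gamma=100$, the parameters of a main experiment of Wang et al. (2023). The entries are worst-case values, not measurements.

| $h$ | 0.0001 | 0.001 | 0.005 | 0.009 |
|---|---|---|---|---|
| Balanced optimum, $\Phi(h)$ | 0.00124 | 0.0101 | 0.0425 | 0.0711 |
| Best attractor, $\Phi(\gamma h)$ | 0.0780 | 0.545 | 1.79 | 2.30 |
| Baseline bound, $\gamma\Phi(h)$ | 0.124 | 1.01 | 4.25 | 7.11 |

**When does universal approximation suffice?** It does when $d\le K-1$. In that case, for a dense set of classifiers, $p$ determines $z$. The attractor can then output the probabilities of the ordinary $\pi$-weighted fit, which makes (2) vanish with $\lambda=0$. Hence $L^{\rm att}=L^*$, and the condition $d\ge K$ in Corollary 3.3 is sharp.

**Why does it fail with one more dimension?** To reduce the pull of a misclassified majority point, the attractor must move $q$ toward the majority label. Our task places correctly classified minority points at the same logits. Moving $q$ gives these points a gradient that pulls in the same harmful direction at least as strongly.

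**Does this conflict with the convergence analysis of L2AC?** It does not. That analysis bounds the hypergradient and says nothing about the value of $L$. The step sizes $\alpha_n\propto1/n$ used there are covered by Theorem 3.1(b).

**What is outside the model?** We do not treat feature learning, data augmentation, soft pseudo-labels or finite-sample effects. We also do not treat the variant of L2AC whose attractor reads $L_2$-normalized logits. Theorem 3.1(b) does not rule out gains from early stopping or iterate averaging. Our hard tasks contain rare features of very large norm, and typical tasks may be much easier.

## 5 Conclusion

For fixed features of dimension at least $K$, the best worst-case population guarantee of a softmax-input bias attractor is $\Phi(h)\mapsto\Phi(\gamma h)$. A rule with a single threshold achieves it. Larger attractors, hard pseudo-labels and better upper-level optimizers cannot improve it at stationarity. A better guarantee requires a change in the design, such as giving the correction access to labels or features.

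## A Proof of Theorem 3.1

Logits matter only as elements of $V=\mathbb R^K/\mathbb R\mathbf 1$. Give $V$ the norm $|x|=\max_jx_j-\min_jx_j$ and a Lebesgue measure. Each $m_k$ is convex, positively homogeneous and $1$-Lipschitz on $V$. Let $\operatorname{gap}(x)$ be the difference between the two largest coordinates of $x$.

We take features $z=(x,\xi)\in V\times\mathbb R\cong\mathbb R^K$, padded with zeros if $d>K$. A classifier acts as $u=Ax+\xi v+b$, where $A:V\to V$ is linear and $v,b\in V$. Norms and limits of classifiers refer to $(A,v,b)$.

**The task.** Define $h_1<\min\{\gamma h,1-1/K\}$ by $\Phi(h_1)=L_0$. Choose $\eta\in(0,1/4)$ with

$$
h_1\le(1-4\eta)(1-\eta)^2\gamma h.
$$

Put $h_0=(1-\eta)h$, $c_0=\eta\pi_KKh_0/2$ and $B=\{x:|x|\le\eta\}$. We start with three uniform labeled measures.

| Group | Label | Support | Total mass |
|---|---|---|---|
| I | $K$ | $(e_1+B)\times\{-1\}$ | $Kh_0$ |
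| II | $1$ | $(\eta e_1+B)\times\{-1\}$ | $K\gamma h_0(1-\eta)$ |
| III | $1$ | $(\eta e_1+B)\times\{1\}$ | $K$ |

Let $F$ be their combined mass multiplied by $(1+\lambda_u)/\operatorname{vol}(B)$. Choose $\zeta\in(0,1/3]$ so small that

$$
F\cdot\operatorname{vol}\{w\in V:|w|\le5,\ \operatorname{gap}(w)<7\zeta\}\le c_0.\tag{6}
$$

For a large number $R$, add two more groups.

- *The shield.* Here $x$ has density $F/(\pi_1\zeta)$ on $\{|x|\le6,\ \operatorname{gap}(x)\ge4\zeta\}$, and the label is $\arg\max x$. We set $\xi=\zeta$ for label $1$ and $\xi=-\zeta$ for the other labels.
- *The wall.* For each ordered pair $j\ne k$, there is an atom of mass $\sqrt R$ at $(-e_j,0)$ with label $k$.

Let $\mu_k$ be the part of these five groups that has label $k$. To form $P_k$, take the image of $\mu_k/R$ under $z\mapsto Rz$, which has mass $O(R^{-1/2})$, and put the remaining probability at $(e_k,0)$. Constants below do not depend on $R$.

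Let $\Gamma$ be minus the entry of $g(\phi)$ in row $1$ and in the column of $\xi$. We will prove that, for all large $R$,

$$
L(\phi)\le L_0\quad\Longrightarrow\quad\Gamma\ge c_0\ \text{ for every }(\Delta,\lambda,\nu).\tag{7}
$$

**Step 1: a good classifier exists.** Take $u=sx$ with $s\ge0$. At a point with label $k$ in any of the five groups except I, we have $m_k(x)=0$. On group I, $m_K(x)=x_1-x_K$ has mean $1$. Since $\ell_k\le m_k+\log K$,

$$
L\le\log(1+(K-1)e^{-s})+h_0s+O(R^{-1/2}).
$$

By (1) and $\Phi(h_0)<\Phi(h)$, we get $\inf L<\Phi(h)$ for large $R$.

**Step 2: sublevel sets are uniformly bounded.** Since $\ell_k\ge m_k$,

$$
L(\phi)\ge\frac1K\sum_k\Big[(1-O(R^{-1/2}))\,\ell_k(Ae_k+b)+\int m_k(Ax+\xi v+b/R)\,d\mu_k\Big].\tag{8}
$$

Consider the continuous, positively homogeneous function

$$
N(\phi)=\sum_km_k(Ae_k+b)+\sum_{j\ne k}m_k(-Ae_j)+\sum_k\int_{\rm I,II,III}m_k(Ax+\xi v)\,d\mu_k.
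$$

If its middle sum vanishes, then $Ae_j=s_je_j$ with $s_j\ge0$. Since $\sum_je_j=0$ in $V$, all the $s_j$ are equal, and so $A=sI$ with $s\ge0$.

Suppose $N(\phi)=0$. The supports of II and III contain points with $x=0$, so $m_1(-v)=m_1(v)=0$ and hence $v=0$. The center of I then gives $s=m_K(se_1)=0$. Finally the first sum gives $b=0$. Therefore $N(\phi)\ge c_1\|\phi\|$ for some $c_1>0$.

In (8), drop the shield and keep only unit mass at each wall atom. For large $R$ this gives

$$
L(\phi)\ge\frac{N(\phi)}{2K}-O(|b|/R)\ge\frac{c_1}{4K}\|\phi\|.
$$

So $L$ attains its minimum, and $\{L\le L_0\}$ is bounded uniformly in $R$.

**Step 3: the form of a good classifier.** Suppose (7) fails along a sequence $R_n\to\infty$, at classifiers $(A_n,v_n,b_n)$. By Step 2 we may assume that they converge to some $(A,v,b)$. The wall terms in (8) force $m_k(-Ae_j)=0$ for $j\ne k$. Hence $A=sI$ with $s\ge0$.

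The function $b\mapsto\frac1K\sum_k\ell_k(se_k+b)$ is convex and permutation invariant, so it is smallest at $b=0$. Its value there is $\log(1+(K-1)e^{-s})$. As $L_0<\log K$, (8) shows that $s>0$.

Put $a=v/s$. Pass to the limit in (8) and apply Jensen's inequality on groups II and III. This gives

$$
L_0\ge\log(1+(K-1)e^{-s})+sH,\qquad H=(1-\eta)^2\gamma h\,m_1(\eta e_1-a)+m_1(\eta e_1+a).
$$

By (1), $\Phi(H)\le L_0$, so $H\le h_1$. By the choice of $\eta$, for each $j\ne1$,

$$
a_1-a_j\le1-3\eta,\qquad a_j-a_1\le1+\eta.\tag{9}
$$

In particular $|a|\le2$.

**Step 4: what the attractor sees.** For large $n$, the map $A_n$ is invertible and $a^n=A_n^{-1}v_n$ satisfies $|a^n-a|\le\eta$. Thus $|a^n|\le3$. Put $w=x+\xi a^n$. The logits at the feature $R_n(x,\xi)$ are $R_nA_nw+b_n$. So on the five groups, $q$, $\lambda$ and $\hat y$ are functions of $w$ alone.

On group I, (9) gives $w_1-w_j\ge\eta$ for all $j\ne1$. On the shield, $\arg\max w$ is the label and $\operatorname{gap}(w)\ge\zeta$. Moreover, $A_nw+b_n/R_n\to sw$ uniformly on bounded sets. For large $n$, the classifier therefore predicts class $1$ throughout group I and is correct throughout the shield.

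**Step 5: the drift.** Let $r(w)=\mathbf 1\{\hat y=1\}-q_1$. Points with $\xi=0$ do not contribute to $\Gamma$, and the factors $R$ and $1/R$ cancel on the others. Hence

$$
\Gamma=\sum_k\pi_k\int\xi\big(\mathbf 1\{k=1\}-\mathbf 1\{\hat y=1\}\big)d\mu_k+\sum_k\int\xi\,r\,(\pi_k+\nu_k\lambda)\,d\mu_k.
$$

In the first sum, group I contributes $\pi_KKh_0$, and group II contributes at least $-\pi_KKh_0(1-\eta)$. Group III contributes at least $0$, and the shield contributes $0$. So the first sum is at least $2c_0$.

For the second sum, let $E=\{|w|\le5,\ \operatorname{gap}(w)\ge7\zeta\}$. On the shield, $\xi r=\zeta|r|$. For each label, $x\mapsto w$ is a translation of norm at most $3\zeta$, and the translated pieces of the shield cover $E$. The shield thus contributes at least $F\int_E|r|\,dw$.

On groups I–III we have $|w|\le5$, $|\xi|=1$ and $\pi_k+\nu_k\lambda\le1+\lambda_u$. By the definition of $F$, they contribute at least $-F\int_{|w|\le5}|r|\,dw$. Since $|r|\le1$, (6) shows that the second sum is at least $-c_0$.

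Thus $\Gamma\ge c_0$ for large $n$, whatever $(\Delta,\lambda,\nu)$ is. This contradiction proves (7), and with it part (a).

**Step 6: SGD.** Fix a large $R$. The quantity $\chi=v_1-\frac1K\sum_kv_k$ is bounded on $\{L\le L_0\}$. Each column of a mini-batch gradient sums to zero, so

$$
\chi^{n+1}=\chi^n+\alpha_n(\Gamma_n+\epsilon_n),
$$

where the $\epsilon_n$ are bounded martingale differences. Put $S_n=\sum_{i\le n}\alpha_i$. The steps are bounded, so $\sum_n\alpha_n^2/S_n^2<\infty$. Martingale convergence in $L^2$ and Kronecker's lemma give $\sum_{i\le n}\alpha_i\epsilon_i=o(S_n)$ almost surely. If $L(\phi^n)\le L_0$ for all large $n$, then (7) forces $\chi^n\to\infty$, which is impossible. This proves (b). ∎

## B Proof of Theorem 3.2

### B.1 From convex objectives to ReLU attractors

**Lemma B.1.** *Let $\psi$ be a maximum of finitely many smooth convex functions $\psi_i$ whose gradients lie in the probability simplex. Suppose $\psi(u)-\max_ju_j$ is bounded below. Then, on any task, the objective (4) attains its minimum. For every $\delta>0$, some ReLU attractor with one hidden layer has a stationary classifier, with $\lambda=0$, such that $J(\phi)\le\min J+\delta$.*

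*Proof.* Identify classifiers whose logits agree in $V$ on the support of the task. Since $q-e_k\perp\mathbf 1$, the gradient $g(\phi)$ is a linear functional on this quotient, which we give an inner product.

Suppose a nonzero classifier had $m_k=0$ almost surely under $P_k$, for every $k$. Adding it to a minimizer of $L$ would strictly decrease $L$. So no such classifier exists, and by homogeneity $J$ is coercive. Let $\phi_0$ minimize $J$. The set $\mathcal S=\{J\le J(\phi_0)+\delta\}$ is compact and convex.

The convex functions $\psi^\epsilon=\epsilon\log\sum_ie^{\psi_i/\epsilon}$ converge uniformly to $\psi$ as $\epsilon\to0$. The gradient $\nabla\psi^\epsilon$ lies in the simplex and is a continuous function of $p$. Mix it with a small amount of the uniform vector to get a positive vector $\tilde q$. This is the output of the continuous attractor $\log\tilde q-\log p$.

ReLU networks with one hidden layer approximate continuous functions uniformly on compact sets (Leshno et al., 1993). The outputs $p$ of classifiers in $\mathcal S$ range over a compact subset of the open simplex. So there is a ReLU attractor whose output $q$ is as close to $\nabla\psi^\epsilon$ as we wish on that set. By convexity of $\psi^\epsilon$, we can arrange that

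$$
\langle g(\phi),\phi-\phi_0\rangle\ge J(\phi)-J(\phi_0)-\delta/2\qquad\text{for all }\phi\in\mathcal S.
$$

By Brouwer's theorem, the map $\phi\mapsto\operatorname{proj}_{\mathcal S}(\phi-g(\phi))$ has a fixed point. At that point $\langle g(\phi),\phi-\phi_0\rangle\le0$, so $J(\phi)\le J(\phi_0)+\delta/2$. The fixed point is therefore interior to $\mathcal S$, which forces $g(\phi)=0$. ∎

If $\gamma=1$, the theorem holds with $\Delta=0$. If $\gamma h\ge1-1/K$, apply the lemma to $\psi(u)=\max_ju_j$. Then $\min J=0$ and $L\le\log K+J/(K\pi_1)$, which suffices. From now on, assume $\gamma>1$ and $\gamma h<1-1/K$.

### B.2 An entropy inequality

Put $t=1/\gamma$ and $\beta=1-t$. Let $T\in(0,1)$ be as in (5), and put $\Lambda_T(u)=T\Lambda(u/T)\ge\Lambda(u)$. Define

$$
D(p)=\sum_kp_k\log(Kp_k),\qquad \mathrm{kl}(x)=x\log(Kx)+(1-x)\log\frac{K(1-x)}{K-1}.
$$

The function $\mathrm{kl}$ is convex, with minimum $0$ at $1/K$. For $0<y\le1-1/K$, we have $\mathrm{kl}(1-y)=\log K-\Phi(y)$ and $\mathrm{kl}'(1-y)=s(y)$. The Gibbs variational principle states that, for every probability vector $\mu$,

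$$
\Lambda_T(u)\ge\langle\mu,u\rangle-TD(\mu).\tag{10}
$$

Set

$$
f(x)=T\,\mathrm{kl}(\beta+tx)-t\,\mathrm{kl}(x),\qquad c=f(1-\gamma h)=T\,\mathrm{kl}(1-h)-t\,\mathrm{kl}(1-\gamma h).
$$

Since $\mathrm{kl}(1-y)=\log(K(1-y))-ys(y)$, formula (5) says that $\log(K\tau)=c/\beta$.

We claim that $f\le c$ on $[1/K,1)$. On this interval $\mathrm{kl}'(x)$ is nonnegative and increasing, while

$$
\mathrm{kl}'(\beta+tx)-\mathrm{kl}'(x)=\log\Big(1+\frac\beta{tx}\Big)
$$

is positive and decreasing. So the ratio $\mathrm{kl}'(x)/\mathrm{kl}'(\beta+tx)$ increases. It equals $T$ at $x=1-\gamma h$, where $f'$ therefore changes from positive to negative. This proves the claim. In particular $c\ge f(1/K)\ge0$.

**Lemma B.2.** *If $\Lambda(u)=0$ and $j\ne k$, then*

$$
\text{(i)}\quad\beta u_k\le\Lambda_T(u)+c,\qquad\qquad\text{(ii)}\quad\beta u_k+t\beta u_j\le\Lambda_T(u)+(1+t)c.
$$

*Proof.* Here $p_i=e^{u_i}/K$, $\langle p,u\rangle=D(p)$ and $\Lambda_T(u)\ge0$.

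For any probability vector $p$, the difference $D(p)-\mathrm{kl}(p_k)$ is $1-p_k$ times the divergence from uniform of $p$ conditioned on the other $K-1$ classes. It is therefore nonnegative, and

$$
D(\beta e_k+tp)=\mathrm{kl}(\beta+tp_k)+t\,[D(p)-\mathrm{kl}(p_k)].\tag{11}
$$

If $p_k\ge1/K$, then $f(p_k)\le c$, and (11) gives

$$
TD(\beta e_k+tp)\le c+tD(p)-t(1-T)[D(p)-\mathrm{kl}(p_k)].\tag{12}
$$

Statement (i) is trivial if $u_k\le0$. Otherwise it follows from (12) and from (10) with $\mu=\beta e_k+tp$.

Statement (ii) follows from (i) if $u_j\le0$ or $u_k\le0$. So assume $p_j,p_k>1/K$. We first show that

$$
D(p)\ge\mathrm{kl}(p_j)+\mathrm{kl}(p_k).\tag{13}
$$

This is the usual Chernoff argument for negatively dependent indicators (Dubhashi & Ranjan, 1998). For $i\in\{j,k\}$, put $a_i=\mathrm{kl}'(p_i)\ge0$. Then $\mathrm{kl}(p_i)=a_ip_i-\Lambda(a_ie_i)$. Since $1+X+Y\le(1+X)(1+Y)$ for $X,Y\ge0$, we have

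$$
\Lambda(a_je_j+a_ke_k)\le\Lambda(a_je_j)+\Lambda(a_ke_k).
$$

Now (13) follows from (10) at temperature $1$, applied to the vector $a_je_j+a_ke_k$ with $\mu=p$.

Next put $p'=\beta e_j+tp$ and $\mu=\beta e_k+tp'$. As $p'_k=tp_k$, identity (11) gives

$$
TD(\mu)=G+tTD(p'),\qquad G=T\big[\mathrm{kl}(\beta+t^2p_k)-t\,\mathrm{kl}(tp_k)\big].
$$

We claim that $G\le c+t^2(1-T)\,\mathrm{kl}(p_k)$.

- Suppose $tp_k\ge1/K$. Write $G=f(tp_k)+t(1-T)\,\mathrm{kl}(tp_k)$. The claim follows from $f(tp_k)\le c$ and $\mathrm{kl}(tp_k)\le\mathrm{kl}(tp_k+\beta/K)\le t\,\mathrm{kl}(p_k)$.
- Suppose $tp_k<1/K$. Since $K\ge1+t$, we have $1/K\le\beta+t^2/K\le\beta+t^2p_k\le\beta+t/K$. Hence $G\le T\,\mathrm{kl}(\beta+t/K)=f(1/K)\le c$.

Combining the claim with (12) for the index $j$, we obtain

$$
TD(\mu)\le(1+t)c+t^2D(p)-t^2(1-T)\big[D(p)-\mathrm{kl}(p_j)-\mathrm{kl}(p_k)\big].
$$

The bracket is nonnegative by (13). Since $\langle\mu,u\rangle=\beta u_k+t\beta u_j+t^2D(p)$, inequality (10) gives (ii). ∎

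### B.3 Completing the proof

Let $\psi$ be as in (3), and put $\theta=\log(K\tau)=c/\beta$. Define

$$
J_k(u)=\frac{\psi(u)-u_k+(1-t_k)\theta}{t_k}.
$$

We show that

$$
\ell_k(u)-\log K\ \le\ J_k(u)\ \le\ \gamma\big(\Lambda_T(u)-u_k+c\big).\tag{14}
$$

All three expressions are unchanged when a constant is added to the logits, so assume $\Lambda(u)=0$. Taking $j=k$ in (3) gives $J_k\ge-u_k=\ell_k-\log K$.

The right inequality in (14) asks that, for every $j$,

$$
(1-t_j)(u_j-\theta)-u_k+(1-t_k)\theta\le\gamma t_k\big(\Lambda_T(u)-u_k+c\big).
$$

For $j=k$ this is Lemma B.2(i). For $j\ne k$ it is affine in $(t_j,t_k)\in[t,1]^2$, so it suffices to check the four corners.

| $(t_j,t_k)$ | Equivalent inequality | Reason |
|---|---|---|
| $(1,1)$ | $\beta u_k\le\Lambda_T+c$ | Lemma B.2(i) |
| $(t,t)$ | $\beta u_j\le\Lambda_T+c$ | Lemma B.2(i) |
| $(1,t)$ | $0\le\Lambda_T$ | $\Lambda_T\ge\Lambda$ |
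| $(t,1)$ | $\beta u_k+t\beta u_j\le\Lambda_T+(1+t)c$ | Lemma B.2(ii) |

This proves (14).

The average $\bar J=\frac1K\sum_k\mathbb E_{P_k}J_k$ equals $J/(K\pi_1)$ plus a constant. Let $\phi^*$ minimize $L$, and let $\phi$ satisfy $\bar J(\phi)\le\min\bar J+\delta$, where $\delta\ge0$. Comparing $\phi$ with the rescaled classifier $T\phi^*$ and using (14), we get

$$
\begin{aligned}
L(\phi)-\log K-\delta&\le\bar J(T\phi^*)\le\gamma T(L^*-\log K)+\gamma c\\
&\le-\gamma T\,\mathrm{kl}(1-h)+\gamma c=-\mathrm{kl}(1-\gamma h).
\end{aligned}
$$

Thus $L(\phi)\le\Phi(\gamma h)+\delta$. Taking $\delta=0$ proves the statement about minimizers, and Lemma B.1 supplies the ReLU attractor. ∎

## C Proof of Theorem 3.4

**Part (a).** Let $M_j(u)=u_j-\max_{i\ne j}u_i$ and $r_j=t_j/2$. Define

$$
\psi(u)=\max_j\big\{u_j-r_j\min(1,M_j)\big\},\qquad J_k(u)=1+\frac{\psi(u)-u_k}{r_k}.
$$

This $\psi$ is the maximum of the affine functions $u_j-r_j$ and $(1-r_j)u_j+r_ju_i$ for $i\ne j$. It lies between $\max_ju_j-1$ and $\max_ju_j$, so Lemma B.1 applies. The average $\bar J=\frac1K\sum_k\mathbb E_{P_k}J_k$ is again a positive multiple of (4) plus a constant.

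Taking $j=k$ shows that $J_k\ge(1-M_k)_+\ge\mathbf 1\{\hat y\ne k\}$. If $M_k\le0$, then $J_k\le1+2\gamma m_k$. If $M_k\ge0$, each term with $j\ne k$ is at most $u_k-M_k/2\le u_k-r_kM_k$, so $J_k=(1-M_k)_+$.

Put $s=\log(1+\gamma)$, so that $\kappa=\gamma/s\ge1/\log2$. We use the bound $\ell_k\ge\log(1+e^{-M_k})$.

- If $M_k(u)\le0$, then $\ell_k(u)\ge\max\{\log2,m_k(u)\}$. Hence $J_k(u/s)\le1+2\kappa m_k(u)\le3\kappa\ell_k(u)$.
- If $M_k(u)\ge0$, then $\ell_k(u)\ge e^{-M_k(u)}\log2$. Since $x_+\le e^{x-1}$ and $e^s\le2\gamma$, we get $J_k(u/s)\le e^{s-M_k(u)-1}/s\le3\kappa\ell_k(u)$.

Therefore $\min\bar J\le\bar J(\phi^*/s)\le3\kappa L^*$. As $\operatorname{err}\le\bar J$, Lemma B.1 gives (a).

**Parts (b) and (c).** Fix $\sigma\ge2$ and $\rho\in(0,1]$, and let $R$ be large. Features are $(x,\xi)\in\mathbb R^2$. Each class has three components.

- The *far* component of class $1$ has probability $\rho\sigma/R$ and is uniform on $[0,4R]\times\{R\}$. That of class $2$ has probability $\rho\sigma/(\gamma R)$ and is uniform on $[0,4R]\times\{-R\}$.
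- The *near* component takes a fraction $\rho$ of the remaining probability and is uniform on $\{\pm1\}\times[-\sigma,0]$.
- The rest of the probability is at $(\pm R,0)$.

Upper signs refer to class $1$. Write the score as $u_1-u_2=w_1x+w_2\xi+b$. A stationary classifier must satisfy

$$
\mathbb E_{P_1}[(1-q_1)\xi]-\gamma\,\mathbb E_{P_2}[q_1\xi]=0.\tag{15}
$$

Suppose $|w_2|\le|w_1|$. The score distributions of the two far components are then at total variation distance at most $1/2$. Since $q_1$ is a function of the score, these components together contribute at least $\rho\sigma/2$ to the left side of (15). The near component of class $1$ contributes more than $-\rho\sigma/2$, and all other contributions are nonnegative. So (15) fails.

Every attainable classifier therefore has $|w_2|>|w_1|$. The scores of its two near components are uniform on intervals of length $\sigma|w_2|$, shifted by $2|w_1|$. Their total variation distance is less than $2/\sigma$, so

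$$
\operatorname{err}\ge\Big(1-\frac{\rho\sigma}R\Big)\,\rho\,\Big(\frac12-\frac1\sigma\Big).\tag{16}
$$

For any $(w_1,w_2)\ne0$, either the far or the near score distributions overlap on an interval. A nonzero constant score misclassifies a whole class. So every nonzero score has strictly the wrong sign with positive probability. Hence $L$ is coercive, and we have defined a task.

For $s>0$, the score $sx$ has error $O(1/R)$. Its loss tends to $\rho\,[\log(1+e^{-s})+\sigma s/\gamma]$ as $R\to\infty$. By (1),

$$
\limsup_{R\to\infty}L^*\le\rho\,\Phi(\sigma/\gamma).\tag{17}
$$

Taking $\rho=1$ and $\sigma=\sqrt\gamma$ in (16) and (17) proves (c).

For (b), take $\sigma=4$ and $\rho=\min\{1,\kappa\varepsilon/5\}$. Putting $s=\log(1+\gamma)$ in (1) gives $\Phi(4/\gamma)<1/(1+\gamma)+4/\kappa\le5/\kappa$. For large $R$, (17) then gives $L^*\le\varepsilon$, and (16) gives $\operatorname{err}\ge\rho/5$. ∎
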